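\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathrsfs}
\begin{document}

\begin{frontmatter}
\runtitle{Data-Driven Tube Predictive Control of Stabilizable LPV Systems}
\title{Data-Driven Tube Predictive Control of Stabilizable LPV Systems on a Nearly Maximal Domain Under Small Noise and Preview Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a tube-based predictive controller for unknown affine linear parameter-varying (LPV) systems with polytopic constraints. Offline and online state measurements carry bounded noise, and the preview only confines each future scheduling value to a polytope. One quadratic program is solved per step. Given invariant and contractive polytopes certified from the data, we prove recursive feasibility, constraint satisfaction, and exponential input-to-state stability, with no offset due to offline noise or preview errors. A semidefinite design yields these polytopes for all sufficiently small data uncertainty if and only if some controller with the exact model, the exact state, and an exact $m$-step preview can stabilize the plant. If the first $m$ preview errors are also small, the feasible domain contains a fraction $1-\rho^N-O(\bar\epsilon+\sum_\ell\rho^\ell\delta_\ell)$ of the largest possible domain. Here $N\ge m$ is the horizon, $\bar\epsilon$ the data uncertainty, $\delta_\ell$ the preview error $\ell$ steps ahead, and $\rho<1$. The explicit factor behind this bound is worst-case optimal among all controllers. In the noisy setting of Wang and Angeli, the feasible domain contains theirs, and their coverage and cost controllability conditions are not needed.
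\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Predictive controllers can be built from recorded trajectories in place of an identified model~\cite{Coulson,Willems}. When the records are noisy, Hankel-based schemes typically guarantee practical stability, so that the state approaches a ball whose radius is set by the noise bound~\cite{Berberich,WALTI,Yang}. For linear parameter-varying (LPV) systems, a Hankel-based scheme was introduced in~\cite{Verhoek}, and a min--max scheme for unmeasured scheduling in~\cite{Xie}.

Wang and Angeli~\cite{WA} recently treated LPV systems with noise on both offline and online state measurements. They restrict the Hankel coefficients to a scaled simplex, solve a quadratic program (QP) at each step, and prove recursive feasibility, constraint satisfaction, and practical input-to-state stability (ISS). Their result assumes an exact scheduling preview, one stabilizing gain for all scheduling values, a convex-hull coverage condition, and cost controllability. It gives no lower bound on the feasible domain. They name preview errors, scheduling-dependent feedback, and conservatism as open directions. This paper addresses all three.

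Several tools come from model-based control. Tubes with an optimized initial center are due to~\cite{Mayne}, and homothetic tubes are developed in~\cite{Rakovic}. They were combined with set-membership models in~\cite{Kohler,Lorenzen} and with nested set-valued previews in~\cite{Hanema}. For known time-invariant systems with additive disturbances, Liu and Ozay~\cite{LO1,LO2} showed that the loss in safe domain decays exponentially with the horizon. Our rate $\rho$ is the one in~\cite[Theorem~3]{LO2}. Path-dependent gains with look-ahead appear in~\cite{Essick}, and the sufficiency of linear gain-scheduled controllers with memory in~\cite{Blanchini}. For switched systems with finitely many known modes, a tree-indexed hierarchy of matrix inequalities is necessary and sufficient for stabilizability~\cite{ALDG}. Section~\ref{sec:complete} adapts this type of construction to a continuum of scheduling values, inexact look-ahead, and an unknown model.

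We make four contributions. First, given certified tube sets, we prove recursive feasibility, constraint satisfaction, and exponential ISS under a set-valued preview of any accuracy (Theorems~\ref{thm:feas} and~\ref{thm:iss}). Only the realized online noise enters the ISS bound. Second, we show that in the noisy case the offline design of~\cite{WA} supplies such sets without coverage or cost controllability, and that our feasible domain then contains theirs (Proposition~\ref{prop:compare}). Removing coverage matters: in the form used in the proof in~\cite{WA}, it fails almost surely when the noise has a density (Proposition~\ref{prop:coverage}). Third, we bound the feasible domain from below by an explicit factor that accounts for model and preview errors (Theorem~\ref{thm:domain}). No controller can guarantee a larger factor for all plants (Proposition~\ref{prop:sharp}). Fourth, the design succeeds for small data uncertainty exactly when the plant can be stabilized at all with the given preview depth. With small near-term preview errors, its domain is then nearly maximal (Theorem~\ref{thm:main}). We know of no earlier LPV predictive controller with the last two guarantees.

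Section~\ref{sec:prelim} describes the plant and the available information. Section~\ref{sec:scheme} gives the controller and its closed-loop properties, and Section~\ref{sec:domain} studies its domain and the existence of the design. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\mathbb N_{a:b}:=\{a,\ldots,b\}$ and $[t]_+:=\max\{t,0\}$. The norm $\|\cdot\|$ is the Euclidean or induced one, with unit ball $\mathbb B$. The symbols $\oplus$, $\ominus$, $\otimes$, and $\operatorname{co}$ denote the Minkowski sum, Pontryagin difference, Kronecker product, and convex hull. Polytopes are nonempty and compact. The support function of $\mathcal C$ is $\psi_{\mathcal C}$. For a matrix family $\mathcal A$, let $\mathcal A\mathcal C:=\{Ax\mid A\in\mathcal A,\ x\in\mathcal C\}$. We often use that $a\mathcal C\oplus b\mathcal C=(a+b)\mathcal C$ for convex $\mathcal C$ and $a,b\ge0$.

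\subsection{Problem Setup}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=A^\ast(p_k)x_k+B^\ast(p_k)u_k,\qquad \hat x_k=x_k+w_k,
\end{equation}
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and unknown affine maps $A^\ast,B^\ast$. The scheduling value $p_k$ lies in a known polytope $\mathbb P$, and the noise $w_k$ in a known polytope $\mathcal W\ni0$. The constraints are $x_k\in\mathcal X$ and $u_k\in\mathcal U$, where $\mathcal X$ and $\mathcal U$ are polytopes that each contain a ball $r_0\mathbb B$, $r_0>0$. The goal is regulation to the origin.

Let $\zeta(p,x,u):=\operatorname{col}(u,x,p\otimes u,p\otimes x)$. A matrix $\Theta$ defines affine maps through
\[
\Theta\zeta(p,x,u)=A_\Theta(p)x+B_\Theta(p)u,
\]
and $\Theta^\ast$ denotes the true one. The horizon is $N\ge1$, which corresponds to $L-1$ in~\cite{WA}.

\begin{assum}\label{as:preview}
At time $k$, polytopes $\mathbb P_{\ell|k}\subseteq\mathbb P$ with $p_{k+\ell}\in\mathbb P_{\ell|k}$ are known for $\ell\in\mathbb N_{0:N-1}$. They satisfy $\mathbb P_{\ell|k+1}\subseteq\mathbb P_{\ell+1|k}$ for $\ell\le N-2$.
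\end{assum}
The last condition can always be enforced by intersecting with earlier previews. Singletons give an exact preview, and $\mathbb P_{\ell|k}=\mathbb P$ gives none.

\subsection{Data-driven Representation}
The offline data are $M$ transitions $(p^d_j,\hat x^d_j,u^d_j)\mapsto\hat x^{d+}_j$ of~\eqref{eq:plant}, taken from any number of trajectories. Let $\hat Z$ have the columns $\hat\zeta_j:=\zeta(p^d_j,\hat x^d_j,u^d_j)$, and let $\hat X_+$ have the columns $\hat x_j^{d+}$. The controller uses the data through two sets.

\begin{assum}\label{as:data}
Polytopes $\mathcal W_A$ and $\mathcal I$ are known such that $A^\ast(p)\mathcal W\subseteq\mathcal W_A$ for all $p\in\mathbb P$, and $\Theta^\ast\in\mathcal I$.
\end{assum}
Put $\mathcal D:=\mathcal W\oplus(-\mathcal W_A)$, which contains $\mathcal W$, and define the data uncertainty
\[
\bar\epsilon:=\max\Bigl\{\max_{d\in\mathcal D}\|d\|,\ \max_{\Theta\in\mathcal I}\|\Theta-\Theta^\ast\|\Bigr\}.
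\]
The true residual of transition $j$ is $w_j^{d+}-A^\ast(p_j^d)w_j^d\in\mathcal D$. Hence $\Theta^\ast$ belongs to
\[
\mathcal I_{\mathcal D}:=\{\Theta\mid \hat x_j^{d+}-\Theta\hat\zeta_j\in\mathcal D,\ j\in\mathbb N_{1:M}\}.
\]
The following variant of the initial enclosure in~\cite{WA} provides both sets. Let $\epsilon:=\max_{w\in\mathcal W}\|w\|$ and $c_p:=\max_{p\in\mathbb P}(1+\|p\|^2)^{1/2}$.

\begin{lem}\label{lem:data}
Suppose $\hat Z$ has full row rank and smallest singular value $\varsigma>\sqrt M c_p\epsilon$. Set
\[
c_\Theta:=\frac{\|\hat X_+\|+\sqrt M\epsilon}{\varsigma-\sqrt Mc_p\epsilon}.
\]
Then Assumption~\ref{as:data} holds with $\mathcal W_A=\{y\mid\|y\|_\infty\le c_\Theta c_p\epsilon\}$ and $\mathcal I=\mathcal I_{\mathcal D}$. Moreover, $\|\Theta-\Theta^\ast\|\le\sqrt M\operatorname{diam}(\mathcal D)/\varsigma$ on $\mathcal I$.
\end{lem}
\begin{pf}
The noise-free matrices satisfy $X_+=\Theta^\ast Z$, $\|\hat Z-Z\|\le\sqrt Mc_p\epsilon$, and $\|\hat X_+-X_+\|\le\sqrt M\epsilon$. Thus $\|\Theta^\ast\|\le c_\Theta$, and $A^\ast(p)w=\Theta^\ast\zeta(p,w,0)\in\mathcal W_A$ for $w\in\mathcal W$. For $\Theta\in\mathcal I_{\mathcal D}$, each column of $(\Theta-\Theta^\ast)\hat Z$ is a difference of two points of $\mathcal D$. This gives the last bound, so $\mathcal I_{\mathcal D}$ is compact.
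\end{pf}
For fixed experiments with $Z$ of full row rank, therefore, $\bar\epsilon=O(\epsilon)$ as $\epsilon\to0$. The amount of data required does not depend on $N$.

\section{Tube-Based Predictive Control}\label{sec:scheme}
Section~\ref{sec:ocp} states the controller, Section~\ref{sec:tight} specifies and constructs its sets, and Section~\ref{sec:stab} analyzes the closed loop.

\subsection{Proposed Scheme}\label{sec:ocp}
The ancillary gain may depend on the scheduling information through a mode. A \emph{mode graph} consists of a finite set $\Pi$, a set of edges $(\pi,\pi')$ in which every mode has a successor, and a polytope $\mathbb P^\pi\subseteq\mathbb P$ for each $\pi\in\Pi$.

\begin{assum}\label{as:mode}
A mode $\pi_k$ is computed from the previews received up to time $k$, such that $p_k\in\mathbb P^{\pi_k}$ and $(\pi_k,\pi_{k+1})$ is an edge.
\end{assum}
This holds trivially for a single mode with $\mathbb P^\pi=\mathbb P$, which corresponds to a common gain.

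The tube cross-sections are $\{z_\ell\}\oplus\mathcal E_\pi\oplus s_\ell\mathcal S_\pi$. The fixed part $\mathcal E_\pi$ absorbs measurement noise, and the scaled part absorbs model and preview errors. Let $\mathcal S:=\bigcap_\pi\mathcal S_\pi$ and $J_{\rm s}(z,v):=z^\top Qz+v^\top Rv$ with $Q,R\succ0$. Fix $\omega>0$ and put $\omega_{\rm f}:=\omega/(1-\lambda^2)$. The sets and the number $\lambda\in(0,1)$ are specified in Section~\ref{sec:tight}. The optimal control problem (OCP) at time $k$ is
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{z,v,s}\ &\sum_{\ell=0}^{N-1}\bigl(J_{\rm s}(z_\ell,v_\ell)+\omega s_\ell^2\bigr)+\omega_{\rm f}s_N^2\\
\text{s.t. }&\hat x_k-z_0\in\mathcal E_{\pi_k}\oplus s_0\mathcal S_{\pi_k},\label{eq:init}\\
&\Theta\zeta(p,z_\ell,v_\ell)-z_{\ell+1}\in\mathcal G\oplus(s_{\ell+1}-\lambda s_\ell)\mathcal S\nonumber\\
&\qquad\forall\,\Theta\in\mathcal I,\ \forall\,p\in\mathbb P_{\ell|k},\label{eq:step}\\
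&z_{\ell+1}\in(1-s_{\ell+1})\mathcal Z,\quad v_\ell\in(1-s_\ell)\hat{\mathcal U},\label{eq:con}\\
&0\le s_\ell\le1,\quad\lambda s_\ell\le s_{\ell+1}\le1,\quad z_N=0,\label{eq:term}
\end{align}
\end{subequations}
where $\ell$ ranges over $\mathbb N_{0:N-1}$. With the optimizer marked by a star, the applied input is
\begin{equation}\label{eq:law}
u_k=v_0^\star+K_{\pi_k}(\hat x_k-z_0^\star).
\end{equation}
Let $V_k$ be the optimal value and $J_k:=J_{\rm s}(z_0^\star,v_0^\star)+\omega(s_0^\star)^2$. Let $\hat{\mathcal X}^{\rm feas}$ be the set of measurements $\hat x_0$ for which~\eqref{eq:ocp} is feasible at time $0$, and put $\mathcal X^{\rm feas}:=\hat{\mathcal X}^{\rm feas}\ominus\mathcal W$.

Unlike in~\cite{WA}, the centers need not be a combination of length-$L$ records. Each step is certified separately, and the last center is zero. The step appended in the feasibility proof is then $0\mapsto0$, which is exact for every model and every scheduling value.

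\begin{rem}\label{rem:qp}
Problem~\eqref{eq:ocp} is a QP. Constraints~\eqref{eq:con}--\eqref{eq:term} are linear, and so is~\eqref{eq:init} after adding a variable in $\mathcal E_{\pi_k}$. The facet normals $f$ of $\mathcal G\oplus\mathcal S$ describe $\mathcal G\oplus t\mathcal S$ for all $t\ge0$. Write $\mathcal I=\{\Theta\mid G\operatorname{vec}\Theta\le b\}$. By linear programming duality, \eqref{eq:step} holds if and only if, for each $f$ and each vertex $p$ of $\mathbb P_{\ell|k}$, some $g\ge0$ satisfies
\begin{align*}
G^\top g&=\zeta(p,z_\ell,v_\ell)\otimes f,\\
b^\top g&\le f^\top z_{\ell+1}+\psi_{\mathcal G}(f)+(s_{\ell+1}-\lambda s_\ell)\psi_{\mathcal S}(f).
\end{align*}
For $\mathcal I=\mathcal I_{\mathcal D}$, the vectors $g$ weight the recorded transitions. For previews with boundedly many vertices, the size of the QP is linear in $N$, although generally larger than in~\cite{WA}. The objective is strictly convex and coercive in $(z,v,s)$, so these variables have a unique optimizer whenever the QP is feasible.
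\end{rem}

\subsection{Constraint Tightening}\label{sec:tight}
For given gains $K_\pi$, define
\begin{align*}
\mathcal A_\pi&:=\{A_\Theta(p)+B_\Theta(p)K_\pi\mid\Theta\in\mathcal I,\ p\in\mathbb P^\pi\},\\
\Omega_\pi&:=\operatorname{co}(\mathcal A_\pi\mathcal E_\pi)\oplus\mathcal G\oplus(-\mathcal W_A).
\end{align*}

\begin{assum}\label{as:tube}
The polytopes $\mathcal G,\mathcal E_\pi,\mathcal S_\pi,\mathcal Z,\hat{\mathcal U}$ satisfy $0\in\mathcal G$, $\mathcal W\subseteq\mathcal E_\pi$, and $0\in\operatorname{int}\mathcal S_\pi$. For some $\lambda\in(0,1)$ and every edge $(\pi,\pi')$,
\begin{subequations}\label{eq:tube}
\begin{align}
\Omega_\pi\oplus\mathcal W&\subseteq\mathcal E_{\pi'},&
\mathcal A_\pi\mathcal S_\pi&\subseteq\lambda\mathcal S_{\pi'},\label{eq:tubea}\\
\mathcal Z\oplus\Omega_\pi&\subseteq\mathcal X,&
\hat{\mathcal U}\oplus K_\pi\mathcal E_\pi&\subseteq\mathcal U,\label{eq:tubeb}\\
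\mathcal S_\pi&\subseteq\mathcal Z,&
K_\pi\mathcal S_\pi&\subseteq\hat{\mathcal U}.\label{eq:tubec}
\end{align}
\end{subequations}
\end{assum}
These inclusions can be checked from the data by finitely many linear programs. A nonzero $\mathcal G$ is needed only for the comparison with~\cite{WA}.

To construct the sets, consider the semidefinite program (SDP) that maximizes $\tau\in[0,\frac12]$ over $P_\pi=P_\pi^\top$ and $Y_\pi$, subject to
\begin{subequations}\label{eq:sdp}
\begin{gather}
\tau I\preceq P_\pi\preceq I,\qquad
\begin{bmatrix}I&Y_\pi\\Y_\pi^\top&P_\pi\end{bmatrix}\succeq0,\label{eq:sdpa}\\
\begin{bmatrix}P_{\pi'}-\tau I&A_\Theta(p)P_\pi+B_\Theta(p)Y_\pi\\(\cdot)^\top&P_\pi\end{bmatrix}\succeq0,\label{eq:sdpb}
\end{gather}
\end{subequations}
for all edges $(\pi,\pi')$ and all vertices $\Theta$ of $\mathcal I$ and $p$ of $\mathbb P^\pi$. Its feasible set is compact and contains zero. For one mode, \eqref{eq:sdpb} is the inequality used in~\cite{WA}. The gain is constant within each mode, so no quadratic dependence on $p$ arises.

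\begin{prop}\label{prop:sdp}
Let Assumption~\ref{as:data} hold, and let~\eqref{eq:sdp} hold with $\tau\in(0,\frac12]$. Set $K_\pi:=Y_\pi P_\pi^{-1}$ and
\begin{equation}\label{eq:sigma}
\lambda:=(1-\tau)^{1/4},\quad r:=\frac{r_0\sqrt\tau}{2},\quad
\sigma:=\frac{\max_{d\in\mathcal D}\|d\|}{(1-\lambda)r}.
\end{equation}
Choose polytopes with $\lambda\mathcal O_\pi\subseteq\mathcal T_\pi\subseteq\mathcal O_\pi:=r_0P_\pi^{1/2}\mathbb B$. Then $r\mathbb B\subseteq\mathcal T_\pi$. If $\sigma<1$, Assumption~\ref{as:tube} holds with
\begin{gather*}
\mathcal G=\{0\},\quad\mathcal E_\pi=\sigma\mathcal T_\pi,\quad\mathcal S_\pi=(1-\sigma)\mathcal T_\pi,\\
\mathcal Z=(1-\sigma)\mathcal X,\quad\hat{\mathcal U}=(1-\sigma)\mathcal U.
\end{gather*}
\end{prop}
\begin{pf}
The matrix in~\eqref{eq:sdpb} is affine in $\Theta$ and in $p$ separately, so the inequality extends to $\mathcal I\times\mathbb P^\pi$. By a Schur complement, every $A\in\mathcal A_\pi$ satisfies
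\[
AP_\pi A^\top\preceq P_{\pi'}-\tau I\preceq\lambda^4P_{\pi'}.
\]
Hence $A\mathcal T_\pi\subseteq\lambda^2\mathcal O_{\pi'}\subseteq\lambda\mathcal T_{\pi'}$. From~\eqref{eq:sdpa} and $\lambda>\frac12$ we obtain $r\mathbb B\subseteq\mathcal T_\pi\subseteq\mathcal X$ and $K_\pi\mathcal T_\pi\subseteq\mathcal U$. Also $\mathcal W\subseteq\mathcal D\subseteq\sigma(1-\lambda)\mathcal T_\pi$ for all $\pi$. Therefore
\[
\Omega_\pi\subseteq\Omega_\pi\oplus\mathcal W\subseteq\sigma\lambda\mathcal T_{\pi'}\oplus\mathcal D\subseteq\sigma\mathcal T_{\pi'}\subseteq\sigma\mathcal X.
\]
All inclusions in~\eqref{eq:tube} now follow by convexity.
\end{pf}

\subsection{Recursive Feasibility and Stability}\label{sec:stab}

\begin{thm}\label{thm:feas}
Let Assumptions~\ref{as:preview}, \ref{as:data}, \ref{as:mode}, and~\ref{as:tube} hold, and let~\eqref{eq:ocp} be feasible at time $k$. Then $u_k\in\mathcal U$, $x_{k+1}\in\mathcal X$, the OCP is feasible at time $k+1$, and
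\begin{equation}\label{eq:decrease}
V_{k+1}\le V_k-J_k.
\end{equation}
\end{thm}
\begin{pf}
Omit the stars and write $\pi=\pi_k$, $\pi'=\pi_{k+1}$, and $e=\hat x_k-z_0\in\mathcal E_\pi\oplus s_0\mathcal S_\pi$. By~\eqref{eq:con}, \eqref{eq:tubec}, and~\eqref{eq:tubeb},
\[
u_k\in(1-s_0)\hat{\mathcal U}\oplus s_0K_\pi\mathcal S_\pi\oplus K_\pi\mathcal E_\pi\subseteq\mathcal U.
\]
The matrix $F_k:=A^\ast(p_k)+B^\ast(p_k)K_\pi$ belongs to $\mathcal A_\pi$, and
\[
x_{k+1}=\Theta^\ast\zeta(p_k,z_0,v_0)+F_ke-A^\ast(p_k)w_k.
\]
Apply~\eqref{eq:step} to the first term and~\eqref{eq:tubea} to the second. Since $\mathcal S\subseteq\mathcal S_{\pi'}$, this gives
\begin{equation}\label{eq:succ}
x_{k+1}\in\{z_1\}\oplus s_1\mathcal S_{\pi'}\oplus\Omega_\pi.
\end{equation}
By~\eqref{eq:con} and~\eqref{eq:tubec}, the right-hand side lies in $\mathcal Z\oplus\Omega_\pi\subseteq\mathcal X$. Adding $w_{k+1}$ to~\eqref{eq:succ} yields $\hat x_{k+1}-z_1\in\mathcal E_{\pi'}\oplus s_1\mathcal S_{\pi'}$.

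Shift the optimizer by one step and append $v_N=0$, $z_{N+1}=0$, and $s_{N+1}=\lambda s_N$. We have just verified~\eqref{eq:init} for this candidate. Constraint~\eqref{eq:step} holds for $\ell\le N-2$ because the previews are nested. For $\ell=N-1$ it reads $0\in\mathcal G$. The remaining constraints hold because $0\in\mathcal Z$ and $0\in\hat{\mathcal U}$. Since $\omega+\lambda^2\omega_{\rm f}=\omega_{\rm f}$, the candidate has cost $V_k-J_k$.
\end{pf}

Inequality~\eqref{eq:decrease} contains no noise term. This is what removes the offset from the stability estimate.

\begin{thm}\label{thm:iss}
Under the assumptions of Theorem~\ref{thm:feas}, there are $c>0$ and $\theta\in(0,1)$, depending only on the plant, the design, and $N$, with the following property. If $\hat x_0\in\hat{\mathcal X}^{\rm feas}$, then for all $k\ge0$,
\begin{equation}\label{eq:iss}
\|x_k\|\le c\,\theta^k\|x_0\|+c\sum_{j=0}^{k-1}\theta^{k-1-j}\|w_j\|.
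\end{equation}
In particular, $x_k\to0$ whenever $w_k\to0$, even if the data are noisy and the preview stays inexact.
\end{thm}
\begin{pf}
Fix $r_1>0$ with $r_1\mathbb B\subseteq\mathcal S$. If $\hat x_k\in\mathcal E_{\pi_k}\oplus t\mathcal S_{\pi_k}$ with $t\in[0,1]$, then $z=0$, $v=0$, $s_\ell=\lambda^\ell t$ is feasible. Hence in that case
\begin{equation}\label{eq:local}
V_k\le\omega_{\rm f}t^2.
\end{equation}
All variables $z_\ell,v_\ell,s_\ell$ other than $z_0$ are confined to fixed compact sets. Thus $V_k\le J_k+\bar V$ for a constant $\bar V$.

Take $t:=\|z_0^\star\|/r_1+s_0^\star$. Then $\hat x_k\in\mathcal E_{\pi_k}\oplus t\mathcal S_{\pi_k}$, and $t^2\le c_1J_k$ for a constant $c_1$. If $t\le1$, \eqref{eq:local} gives $V_k\le\omega_{\rm f}c_1J_k$. If $t>1$, then $V_k\le J_k+\bar Vt^2\le(1+c_1\bar V)J_k$. So $V_k\le c_2J_k$ with a constant $c_2>1$, and~\eqref{eq:decrease} gives
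\[
V_k\le\theta_0^{2k}V_0,\qquad\theta_0:=(1-1/c_2)^{1/2}.
\]
Next, $V_0\le c_3\|\hat x_0\|^2$ for a constant $c_3$. For $\|\hat x_0\|\le r_1$ this is~\eqref{eq:local} with $t=\|\hat x_0\|/r_1$. For $\|\hat x_0\|>r_1$ it follows from $V_0\le J_0+\bar V$, because $z_0^\star-\hat x_0$, $v_0^\star$, and $s_0^\star$ are bounded.

With $F_k$ as in the previous proof, the closed loop is
\[
x_{k+1}=F_kx_k+B^\ast(p_k)\bigl(K_{\pi_k}w_k+v_0^\star-K_{\pi_k}z_0^\star\bigr).
\]
Let $|\cdot|_\pi$ be the gauge of $\mathcal S_\pi$. It is subadditive and equivalent to $\|\cdot\|$. By~\eqref{eq:tubea} and $J_k\le V_k$, for a constant $c_4$,
\[
|x_{k+1}|_{\pi_{k+1}}\le\lambda|x_k|_{\pi_k}+c_4\bigl(\|w_k\|+\theta_0^k(\|x_0\|+\|w_0\|)\bigr).
\]
Iteration proves~\eqref{eq:iss} for any $\theta\in(\max\{\lambda,\theta_0\},1)$.
\end{pf}

\section{Feasible Domain and Existence of the Design}\label{sec:domain}
We first compare $\mathcal X^{\rm feas}$ with the domain in~\cite{WA}, then with the largest domain that any controller can have. The last subsection determines for which plants the design exists.

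\subsection{Comparison With the Simplex-Constrained Scheme}\label{sec:compare}
In this subsection, the preview is exact, $0\in\operatorname{int}\mathcal W$, and the data consist of records with $N$ transitions each. The design in~\cite{WA} provides a model polytope $\mathcal I_\star\ni\Theta^\ast$, a set $\mathcal W_A$ (taken here to be a polytope), a factor $\bar\alpha>0$, and a gain $K$. Let $\mathcal A_{\rm cl}$ be the closed-loop family of $K$ over $\mathcal I_\star\times\mathbb P$. The design also provides polytopes $\mathcal E'$ and $\mathcal Z_{\rm f}\ni0$ with
\begin{subequations}\label{eq:wa}
\begin{gather}
\mathcal A_{\rm cl}\mathcal E'\oplus\bar\alpha\mathcal D\oplus(-\mathcal D)\subseteq\mathcal E',\label{eq:waa}\\
\mathcal A_{\rm cl}\mathcal Z_{\rm f}\oplus\bar\alpha\mathcal D\subseteq\mathcal Z_{\rm f}\subseteq\mathcal Z,\qquad K\mathcal Z_{\rm f}\subseteq\hat{\mathcal U}.\label{eq:wab}
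\end{gather}
\end{subequations}
Here $\hat{\mathcal U}=\mathcal U\ominus(-K\mathcal E')$ and $\mathcal Z=\mathcal X\ominus(-\Omega')$, where $\Omega':=\bar\alpha\mathcal D\oplus\operatorname{co}(\mathcal A_{\rm cl}\mathcal E')\oplus\mathcal W_A$. (The paper~\cite{WA} writes $\mathcal X\ominus\Omega'$. The two agree for symmetric sets. In general the minus sign is needed for constraint satisfaction, as in~\cite{WALTI}.)

The OCP of~\cite{WA} requires $z_0-\hat x\in\mathcal E'$, $z_{\ell+1}\in\mathcal Z$, $v_\ell\in\hat{\mathcal U}$, $z_N\in\mathcal Z_{\rm f}$, and
\begin{equation}\label{eq:hankel}
\zeta(p_\ell,z_\ell,v_\ell)=\sum_ig_i\hat\zeta_{i,\ell},\qquad z_{\ell+1}=\sum_ig_i\hat x^{d+}_{i,\ell}
\end{equation}
for $\ell\in\mathbb N_{0:N-1}$. The index $(i,\ell)$ denotes transition $\ell$ of record $i$, and the weights satisfy $g\ge0$ and $\sum_ig_i=\bar\alpha$.

\begin{prop}\label{prop:compare}
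Let~\eqref{eq:wa} hold. Then Assumptions~\ref{as:data} and~\ref{as:tube} hold with one mode, the same $K,\mathcal Z,\hat{\mathcal U}$, and
\[
\mathcal I=\mathcal I_\star\cap\mathcal I_{\mathcal D},\quad\mathcal E=-\mathcal E',\quad\mathcal G=-\bar\alpha\mathcal D,\quad\mathcal S=\mathcal Z_{\rm f}.
\]
Every measurement that is feasible for the OCP of~\cite{WA} is feasible for~\eqref{eq:ocp}.
\end{prop}
\begin{pf}
We have $0\in\operatorname{int}\mathcal D$ and, by~\eqref{eq:wab}, $\bar\alpha\mathcal D\subseteq\mathcal Z_{\rm f}$. So $0\in\operatorname{int}\mathcal S$. Choose $\lambda\in(0,1)$ with $(1-\lambda)\mathcal Z_{\rm f}\subseteq\bar\alpha\mathcal D$. Comparing support functions in~\eqref{eq:wab} gives $\mathcal A_{\rm cl}\mathcal Z_{\rm f}\subseteq\lambda\mathcal Z_{\rm f}$. Each $A\in\mathcal A_{\rm cl}$ is therefore Schur, and it maps $\mathcal E'$ into itself. Hence $0\in\mathcal E'$ and $0\in\Omega'$. The set $\Omega_\pi$ of the single mode lies in $-\Omega'$, and~\eqref{eq:waa} gives $(-\Omega')\oplus\mathcal W\subseteq\mathcal E$. In particular, $\mathcal W\subseteq\mathcal E$. The other parts of Assumption~\ref{as:tube} are immediate.

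Now let $(z,v,g)$ be feasible for the OCP of~\cite{WA}. For $\Theta\in\mathcal I_{\mathcal D}$, \eqref{eq:hankel} gives
\[
\Theta\zeta(p_\ell,z_\ell,v_\ell)-z_{\ell+1}=-\sum_ig_i(\hat x^{d+}_{i,\ell}-\Theta\hat\zeta_{i,\ell})\in\mathcal G.
\]
Set $s_\ell=0$ for $\ell<N$ and $s_N=1$, and replace $z_N$ by $0$. The last step still satisfies~\eqref{eq:step}, because the old $z_N$ lies in $\mathcal S$. All other constraints of~\eqref{eq:ocp} are inherited.
\end{pf}

Thus Theorems~\ref{thm:feas} and~\ref{thm:iss} apply on the whole domain of~\cite{WA}, without its coverage and cost controllability conditions. As used in the feasibility proof of~\cite{WA}, coverage includes the following requirement. Let $z_N$ end a feasible prediction, and let $p\in\mathbb P$ and $d\in\mathcal D$. Then the shifted prediction with last transition
\begin{equation}\label{eq:last}
(p,z_N,Kz_N)\mapsto\Theta^\ast\zeta(p,z_N,Kz_N)+\bar\alpha d
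\end{equation}
must again have the form~\eqref{eq:hankel}.

\begin{prop}\label{prop:coverage}
Suppose that the OCP of~\cite{WA} is feasible somewhere and that this requirement holds. Then the last noise sample of some record is a vertex of $\mathcal W$. If these samples have densities, then almost surely no choice of $\bar\alpha$, $K$, and $\mathcal W_A$ gives both feasibility and coverage.
\end{prop}
\begin{pf}
Let $d_i=w_i^+-A^\ast(p_i^d)w_i\in\mathcal D$ be the true residual of the last transition of record $i$. Representing~\eqref{eq:last} gives $\bar\alpha d=\sum_ig_id_i$. Since $d\in\mathcal D$ is arbitrary, $\mathcal D=\operatorname{co}\{d_i\}$, whatever the value of $\bar\alpha$. So some $d_i$ is a vertex of $\mathcal D$. If $w_i^+$ were the midpoint of two distinct points of $\mathcal W$, then $d_i$ would be the midpoint of two distinct points of $\mathcal D$. Thus $w_i^+$ is a vertex of $\mathcal W$. This event does not depend on the design, and it has probability zero.
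\end{pf}
The numerical example of~\cite{WA} imposes an additional restriction on the residuals. Proposition~\ref{prop:coverage} does not address that variant.

\subsection{An Optimal Lower Bound on the Domain}
Given $\lambda\in(0,1)$, $\kappa>1$, and $0\le\nu_0\le\cdots\le\nu_{N-1}$, define
\begin{equation}\label{eq:rec}
a_N:=0,\qquad a_\ell:=\frac{(\kappa-1)a_{\ell+1}+1-\lambda}{\kappa-\lambda+\nu_\ell},
\end{equation}
and
\[
\alpha:=a_0+\frac{1-a_0}{\kappa},\qquad\rho:=\frac{\kappa-1}{\kappa-\lambda}.
\]

\begin{thm}\label{thm:domain}
Let the assumptions of Theorem~\ref{thm:feas} hold. Suppose $\bar x_0,\ldots,\bar x_N\in\mathcal Z\cap\kappa\mathcal S$ and $\bar u_0,\ldots,\bar u_{N-1}\in\hat{\mathcal U}$ satisfy
\begin{equation}\label{eq:mismatch}
\Theta\zeta(p,\bar x_\ell,\bar u_\ell)-\bar x_{\ell+1}\in\nu_\ell\mathcal S
\end{equation}
for all $\ell\in\mathbb N_{0:N-1}$, $\Theta\in\mathcal I$, and $p\in\mathbb P_{\ell|0}$. Then $t\bar x_0\in\mathcal X^{\rm feas}$ for all $t\in[0,\alpha]$, and
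\begin{equation}\label{eq:loss}
1-\alpha\le\rho^N+\frac1\kappa\sum_{\ell=0}^{N-1}\rho^\ell\nu_\ell.
\end{equation}
\end{thm}
The trajectory need not approach a terminal set, and the $\nu_\ell$ need not be small.

\begin{pf}
The right-hand side of~\eqref{eq:rec} increases with $a_{\ell+1}$, decreases with $\nu_\ell$, and maps $[0,1]$ into itself. Backward induction gives $1\ge a_0\ge\cdots\ge a_N=0$. We transfer weight gradually from the trajectory to the contractive set, by taking
\[
z_\ell=a_\ell\bar x_\ell,\qquad v_\ell=a_\ell\bar u_\ell,\qquad s_\ell=1-a_\ell.
\]
Recursion~\eqref{eq:rec} is equivalent to
\[
s_{\ell+1}-\lambda s_\ell=a_\ell\nu_\ell+\kappa(a_\ell-a_{\ell+1}),
\]
and the right-hand side is nonnegative. So~\eqref{eq:con} and~\eqref{eq:term} hold. Moreover,
\begin{align*}
\Theta\zeta(p,z_\ell,v_\ell)-z_{\ell+1}
&=a_\ell\bigl(\Theta\zeta(p,\bar x_\ell,\bar u_\ell)-\bar x_{\ell+1}\bigr)\\
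&\quad+(a_\ell-a_{\ell+1})\bar x_{\ell+1}
\end{align*}
lies in $(s_{\ell+1}-\lambda s_\ell)\mathcal S$, which gives~\eqref{eq:step}. For $w\in\mathcal W$,
\[
\alpha\bar x_0+w-z_0=w+s_0\bar x_0/\kappa\in\mathcal E_{\pi_0}\oplus s_0\mathcal S,
\]
which gives~\eqref{eq:init}. Hence $\alpha\bar x_0\in\mathcal X^{\rm feas}$. For $t<\alpha$, apply this to the trajectory scaled by $t/\alpha$. Finally,
\[
s_\ell=\frac{(\kappa-1)s_{\ell+1}+\nu_\ell}{\kappa-\lambda+\nu_\ell}\le\rho s_{\ell+1}+\frac{\nu_\ell}{\kappa-1}.
\]
Together with $s_N=1$ and $1-\alpha=(1-1/\kappa)s_0$, this yields~\eqref{eq:loss}.
\end{pf}

The next result shows that the factor $\alpha$ is exact in the worst case, and that a loss linear in the noise level is unavoidable. With $p^\circ:=(1-\lambda)\kappa/(\kappa-1)$, it uses the scalar plant
\begin{equation}\label{eq:scalar}
\begin{gathered}
x_{k+1}=\lambda x_k+p_k(x_k+u_k),\\
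\mathcal X=[-\kappa,\kappa],\quad\mathcal U=[-1,1],\quad\mathbb P=[0,p_{\max}],
\end{gathered}
\end{equation}
where $p_{\max}\ge p^\circ$. For $p_k\equiv p^\circ$, the input $u_k\equiv-1$ keeps the state at $\kappa$ forever.

\begin{prop}\label{prop:sharp}
Fix $\lambda$, $\kappa$, $N$, and $\nu_0,\ldots,\nu_{N-1}$ as in~\eqref{eq:rec}.

(i) Let $\alpha'>\alpha$, and let $p_{\max}$ be large enough. With exact model and state, and the initial preview $\mathbb P_{\ell|0}=[p^\circ,\,p^\circ+\nu_\ell/(\kappa-1)]$, the hypotheses of Theorem~\ref{thm:domain} hold for~\eqref{eq:scalar} with $\bar x_0=\kappa$. Yet for some scheduling sequence compatible with this preview, no input sequence in $\mathcal U$ keeps the state in $\mathcal X$ from $x_0=\alpha'\bar x_0$.

(ii) Let $\mathcal W=[-\epsilon,\epsilon]$. Let the data be separate one-step records of~\eqref{eq:scalar}, with zero realized noise and successor states in $[-b,b]$, $b>0$. Then some plant consistent with the data cannot be kept in $\mathcal X$, under $p_k\equiv p^\circ$, from any
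\[
x_0>\kappa\Bigl(1+\frac{\kappa\epsilon}{p^\circ(b+\epsilon)}\Bigr)^{-1}.
\]
\end{prop}
\begin{pf}
(i) Take $p_{\max}\ge p^\circ+\nu_{N-1}/(\kappa-1)$ with $p_{\max}>1/(\alpha'-\alpha)$. Use one mode, $K=-1$, $\mathcal S=[-1,1]$, $\mathcal E=\mathcal G=\{0\}$, $\mathcal Z=\mathcal X$, and $\hat{\mathcal U}=\mathcal U$. The closed-loop family is $\{\lambda\}$, so Assumption~\ref{as:tube} holds. For $(\bar x_\ell,\bar u_\ell)=(\kappa,-1)$, the left-hand side of~\eqref{eq:mismatch} equals $(p-p^\circ)(\kappa-1)\in[0,\nu_\ell]$.

Now let $p_\ell=p^\circ+\nu_\ell/(\kappa-1)$ for $\ell<N$, and $p_N=p_{\max}$. Put $\xi_\ell:=1+(\kappa-1)a_\ell$, so that $\xi_0=\alpha\kappa$ and $\xi_N=1$. By~\eqref{eq:rec},
\[
\lambda\xi_\ell+p_\ell(\xi_\ell-1)=\lambda+a_\ell(\kappa-\lambda+\nu_\ell)=\xi_{\ell+1}.
\]
Every admissible input gives $x_{\ell+1}\ge\lambda x_\ell+p_\ell(x_\ell-1)$, and $\lambda+p_\ell\ge1/\rho>1$. Hence $x_\ell-\xi_\ell\ge(\alpha'-\alpha)\kappa$ for all $\ell\le N$. It follows that $x_{N+1}\ge p_{\max}(x_N-1)>\kappa$.

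(ii) Multiply the right-hand side of~\eqref{eq:scalar} by $1+\epsilon/b$. This changes each successor state by at most $\epsilon$, so the new plant is consistent with the data. For $p=p^\circ$ and $u=-1$, its update is affine with slope greater than one. Since $\lambda+p^\circ-1=p^\circ/\kappa$, its fixed point is the stated threshold. Other admissible inputs only increase the successor, so every trajectory starting above the threshold diverges.
\end{pf}

\subsection{A Necessary and Sufficient Condition}\label{sec:complete}

\begin{defn}\label{def:stab}
Let $m\ge1$. The plant is \emph{$m$-stabilizable} if, for each $x_0$ in a neighborhood of the origin, there are maps $\phi_k:\mathbb P^{k+m}\to\mathcal U$ such that $u_k=\phi_k(p_0,\ldots,p_{k+m-1})$ gives $x_k\to0$ for every scheduling sequence in $\mathbb P$.
\end{defn}
This covers every deterministic controller that knows the model, the state, and the current and next $m-1$ scheduling values. No continuity, linearity, or uniform rate is required. The Appendix proves that a uniform rate can nevertheless be obtained.

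\begin{lem}\label{lem:uniform}
Let the plant be $m$-stabilizable. Then there are $T\ge1$, $c_0\ge1$, and matrices $U_t$ depending only on $p_0,\ldots,p_{t+m-1}$ with the following property. For every scheduling sequence, the solution of
\[
X_0=I,\qquad X_{t+1}=A^\ast(p_t)X_t+B^\ast(p_t)U_t
\]
satisfies $\|X_t\|,\|U_t\|\le c_0$ for all $t$, and $\|X_T\|\le\frac12$.
\end{lem}

We use a family of mode graphs $\Gamma(m,T,h)$ that does not depend on the plant. For $h>0$, fix a finite set $\mathbb P_h\subseteq\mathbb P$ that has a point within distance $h$ of each point of $\mathbb P$. The modes are the words $\pi=(q_0,\ldots,q_{t+m-1})$ over $\mathbb P_h$ with $t\in\mathbb N_{0:T-1}$, and
\[
\mathbb P^\pi:=\{p\in\mathbb P\mid\|p-q_t\|_\infty\le2h\}.
\]
An edge appends one letter. If the resulting word has $T+m$ letters, only the last $m$ are kept.

Suppose that $N\ge m$ and
\begin{equation}\label{eq:near}
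\operatorname{diam}\mathbb P_{\ell|k}\le h\qquad\forall\,\ell\in\mathbb N_{0:m-1},\ \forall\,k\ge0.
\end{equation}
At time $\max\{0,j-m+1\}$, label the index $j$ by a point $q_j\in\mathbb P_h$ within distance $h$ of its preview set, using a fixed rule. Then $\|p_j-q_j\|\le2h$. Hence the signal $\pi_k:=(q_{iT},\ldots,q_{k+m-1})$, with $i=\lfloor k/T\rfloor$, satisfies Assumption~\ref{as:mode}.

For the realized scheduling sequence, let $\mathcal V_N$ be the set of $x_0\in\mathcal X$ for which some inputs in $\mathcal U$ give $x_1,\ldots,x_N\in\mathcal X$. No controller can satisfy the constraints from a state in $\mathcal X\setminus\mathcal V_N$, even if it knows the model, the state, and the entire scheduling sequence. Let $\delta_\ell:=\max_{j\le\ell}\operatorname{diam}\mathbb P_{j|0}$. We can now state the main result.

\begin{thm}\label{thm:main}
For $m\ge1$, the following are equivalent.

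(a) The plant is $m$-stabilizable.

(b) There are $T\ge1$, $h>0$, and $\bar\eta>0$ such that, whenever Assumption~\ref{as:data} holds with $\bar\epsilon\le\bar\eta$, the optimum of the SDP~\eqref{eq:sdp} on $\Gamma(m,T,h)$ has $\tau>0$ and $\sigma\le\frac12$.

If they hold, then $T,h,\bar\eta$ and constants $C>0$, $\rho_\ast\in(0,1)$ can be chosen so that the following is also true. Let $\bar\epsilon\le\bar\eta$ and $N\ge m$, and let the preview satisfy Assumption~\ref{as:preview} and~\eqref{eq:near}. Apply Proposition~\ref{prop:sdp} to any optimizer of the SDP. The resulting controller has the properties in Theorems~\ref{thm:feas} and~\ref{thm:iss}, and
\begin{equation}\label{eq:main}
\Bigl[1-\rho_\ast^N-C\Bigl(\bar\epsilon+\sum_{\ell=0}^{N-1}\rho_\ast^\ell\delta_\ell\Bigr)\Bigr]_+\mathcal V_N\subseteq\mathcal X^{\rm feas}.
\end{equation}
The constants $C$ and $\rho_\ast$ do not depend on $N$, the data, or the preview.
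\end{thm}
\begin{pf}
Assume (b), and take $\mathcal W=\mathcal W_A=\{0\}$, $\mathcal I=\{\Theta^\ast\}$, and an exact preview. By Proposition~\ref{prop:sdp}, for $x_0\in\mathcal S$ the law $u_k=K_{\pi_k}x_k$ gives $x_k\in\lambda^k\mathcal S_{\pi_k}$ and $u_k\in\mathcal U$. The mode $\pi_k$ depends only on $p_0,\ldots,p_{k+m-1}$. This proves (a). From now on, assume (a).

\emph{Step 1: constants.} Take $T$, $c_0$, and $U_t$ from Lemma~\ref{lem:uniform}. Put $\bar a:=1+\max_{p\in\mathbb P}\|A^\ast(p)\|$ and
\[
\mu_t:=\tfrac12(\bar a^2+1)^{t-T},\qquad t\in\mathbb N_{0:T}.
\]
Fix $\eta\in(0,1]$ with $8c_0^2\eta<\mu_0$. Let $\mathcal I^\circ$ be the box of matrices whose entries differ from those of $\Theta^\ast$ by at most $h$. Choose $h>0$ so small that
\begin{equation}\label{eq:close}
\bigl\|[A_\Theta(p)\ \ B_\Theta(p)]-[A^\ast(q)\ \ B^\ast(q)]\bigr\|\le\eta
\end{equation}
for all $\Theta\in\mathcal I^\circ$ and all $p,q\in\mathbb P$ with $\|p-q\|_\infty\le2h$.

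\emph{Step 2: a solution of the SDP.} A mode $\pi=(q_0,\ldots,q_{t+m-1})$, used as a scheduling sequence in Lemma~\ref{lem:uniform}, determines $X_t$, $U_t$, and $X_{t+1}$. Define
\[
P_\pi:=X_tX_t^\top+\mu_tI,\quad Y_\pi:=U_tX_t^\top,\quad K_\pi:=Y_\pi P_\pi^{-1}.
\]
Since $X_t^\top P_\pi^{-1}X_t\preceq I$, we have $K_\pi P_\pi K_\pi^\top\preceq U_tU_t^\top$. Therefore
\[
\begin{bmatrix}I\\K_\pi\end{bmatrix}P_\pi\begin{bmatrix}I\\K_\pi\end{bmatrix}^\top
\preceq
\begin{bmatrix}X_t\\U_t\end{bmatrix}\begin{bmatrix}X_t\\U_t\end{bmatrix}^\top+\begin{bmatrix}\mu_tI&0\\0&0\end{bmatrix}.
\]
Let $(A,B)=(A_\Theta(p),B_\Theta(p))$ with $\Theta\in\mathcal I^\circ$ and $p\in\mathbb P^\pi$. By~\eqref{eq:close}, $\|A\|\le\bar a$ and $AX_t+BU_t=X_{t+1}+E$ with $\|E\|\le2c_0\eta$. Multiply the last display by $[A\ B]$ on the left and its transpose on the right. With $F:=A+BK_\pi$, this gives
\begin{align*}
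FP_\pi F^\top&\preceq X_{t+1}X_{t+1}^\top+(8c_0^2\eta+\bar a^2\mu_t)I\\
&\prec X_{t+1}X_{t+1}^\top+\mu_{t+1}I.
\end{align*}
If $t+1<T$, the last matrix equals $P_{\pi'}$ for every successor $\pi'$. If $t+1=T$, it is at most $\frac34I$, whereas $P_{\pi'}=(1+\mu_0)I$. In both cases $FP_\pi F^\top\prec P_{\pi'}$.

Scale all $(P_\pi,Y_\pi)$ by one small positive number, so that $P_\pi\preceq I$ and $Y_\pi P_\pi^{-1}Y_\pi^\top\preceq I$. By compactness, \eqref{eq:sdp} then holds with some $\tau^\circ\in(0,\frac12]$ for all $\Theta\in\mathcal I^\circ$ and $p\in\mathbb P^\pi$.

\emph{Step 3: the design from data.} Let $\lambda^\circ$ and $r^\circ$ be given by~\eqref{eq:sigma} for $\tau^\circ$, and put $\bar\eta:=\min\{h,(1-\lambda^\circ)r^\circ/2\}$. If $\bar\epsilon\le\bar\eta$, then $\mathcal I\subseteq\mathcal I^\circ$, so the optimum satisfies $\tau\ge\tau^\circ$. Consequently,
\[
\lambda\le\lambda^\circ,\qquad r\ge r^\circ,\qquad\sigma\le\frac{\bar\epsilon}{(1-\lambda^\circ)r^\circ}\le\frac12.
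\]
This proves (b). By Proposition~\ref{prop:sdp} and~\eqref{eq:near}, Theorems~\ref{thm:feas} and~\ref{thm:iss} apply.

\emph{Step 4: the domain.} Fix $\kappa>1$ with $\mathcal X\subseteq\kappa r^\circ\mathbb B$, and put $\rho_\ast:=(\kappa-1)/(\kappa-\lambda^\circ)\ge\rho$. Let $(x_\ell,u_\ell)$ be an admissible $N$-step trajectory of the plant from $x_0\in\mathcal V_N$. For $\Theta\in\mathcal I$ and $p\in\mathbb P_{\ell|0}$,
\begin{align*}
&\|\Theta\zeta(p,x_\ell,u_\ell)-x_{\ell+1}\|\\
&\quad\le(c_p\bar\epsilon+\|\Theta^\ast\|\delta_\ell)\|\operatorname{col}(x_\ell,u_\ell)\|\le c'(\bar\epsilon+\delta_\ell),
\end{align*}
where $c'$ depends only on $\Theta^\ast$, $\mathbb P$, $\mathcal X$, and $\mathcal U$. Since $(1-\sigma)r^\circ\mathbb B\subseteq\mathcal S$, the trajectory $(1-\sigma)(x_\ell,u_\ell)$ satisfies the hypotheses of Theorem~\ref{thm:domain} with $\nu_\ell=c'(\bar\epsilon+\delta_\ell)/r^\circ$. Thus $tx_0\in\mathcal X^{\rm feas}$ for $0\le t\le(1-\sigma)\alpha$. Finally, $(1-\sigma)\alpha\ge1-\sigma-(1-\alpha)$. Inserting~\eqref{eq:loss}, the bound on $\sigma$, and $\sum_\ell\rho_\ast^\ell\le1/(1-\rho_\ast)$ gives~\eqref{eq:main}.
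\end{pf}

\begin{rem}
The true plant is used only to show that suitable $T$ and $h$ exist. For any candidate $(T,h)$, the SDP and the test $\sigma<1$ involve only the data, and any candidate that passes gives a valid controller for previews satisfying~\eqref{eq:near}. The number of modes can be exponential in $T+m$, and the threshold $\bar\eta$ depends on the plant. Theorem~\ref{thm:main} makes no claim of offline efficiency.
\end{rem}

\section{Examples}\label{sec:example}
Consider first the plant
\[
x_{1,k+1}=2p_kx_{1,k}+x_{2,k},\qquad x_{2,k+1}=u_k,
\]
with $\mathbb P=[-1,1]$. Without look-ahead, $x_{2,k}$ is fixed before $p_k$ is revealed. One of the values $p_k=\pm1$ then gives $|x_{1,k+1}|\ge2|x_{1,k}|$. Hence neither a common gain nor any other feedback based on present and past scheduling values stabilizes the plant, and the design of~\cite{WA} does not exist. However,
\[
u_k=-2p_{k+1}(2p_kx_{1,k}+x_{2,k})
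\]
reaches the origin in two steps, with inputs in $\mathcal U$ for small $x_0$. So the plant is $2$-stabilizable, and Theorem~\ref{thm:main} applies.

Next consider~\eqref{eq:scalar} with $\lambda=\frac12$, $\kappa=2$, $N=9$, and exact model and state. Here $p^\circ=1$, $\rho=\frac23$, and $\nu_\ell$ is the width of the preview interval $[1,1+\nu_\ell]$. Recursion~\eqref{eq:rec} gives the following guaranteed fractions of $\mathcal X$.
\begin{center}
\begin{tabular}{lc}
\hline
Preview widths & $\alpha$\\
\hline
$\nu_\ell=0$ & $0.987$\\
$\nu_\ell=0.01$ & $0.978$\\
$\nu_\ell=0$ for $\ell\le4$, then $\nu_\ell=0.5$ & $0.965$\\
\hline
\end{tabular}
\end{center}
Large errors late in the preview cost little. By Proposition~\ref{prop:sharp}, these are also the limits, as $p_{\max}\to\infty$, of the best fractions that any controller can guarantee.

\section{Conclusion}\label{sec:conclusion}
Certifying each predicted step separately and ending the tube at the origin gives a data-driven QP controller that tolerates set-valued previews and needs no coverage condition. Given certified tube sets, it is recursively feasible, satisfies the constraints, and is exponentially ISS without offset. For small data uncertainty and small near-term preview errors, it exists for every plant that is stabilizable with the given preview depth. Its domain then approaches the largest possible one as the horizon grows and the errors shrink.

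The optimality results concern the feasible domain and not the closed-loop cost. We have also assumed exact offline scheduling values and measurements of the full state. Removing these restrictions, and finding small mode graphs, remain open.

\begin{thebibliography}{99}
\bibitem{ALDG} T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759, 2025.
\bibitem{Berberich} J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower. Data-driven model predictive control with stability and robustness guarantees. \emph{IEEE Trans. Autom. Control}, 66(4), 2021.
\bibitem{Blanchini} F.~Blanchini, S.~Miani, and C.~Savorgnan. Stability results for linear parameter varying and switching systems. \emph{Automatica}, 43(10), 2007.
\bibitem{Coulson} J.~Coulson, J.~Lygeros, and F.~D\"orfler. Data-enabled predictive control: In the shallows of the DeePC. In \emph{European Control Conference}, 2019.
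\bibitem{Essick} R.~Essick, J.-W. Lee, and G.~E. Dullerud. Control of linear switched systems with receding horizon modal information. \emph{IEEE Trans. Autom. Control}, 59(9), 2014.
\bibitem{Hanema} J.~Hanema, M.~Lazar, and R.~T\'oth. Heterogeneously parameterized tube model predictive control for LPV systems. \emph{Automatica}, 111, 2020.
\bibitem{Kohler} J.~K\"ohler, E.~Andina, R.~Soloperto, M.~A. M\"uller, and F.~Allg\"ower. Linear robust adaptive model predictive control: Computational complexity and conservatism. In \emph{IEEE Conference on Decision and Control}, 2019.
\bibitem{LO1} Z.~Liu and N.~Ozay. On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726, 2022.
\bibitem{LO2} Z.~Liu and N.~Ozay. Quantifying the value of preview information for safety control. arXiv:2303.10660, 2023.
\bibitem{Lorenzen} M.~Lorenzen, M.~Cannon, and F.~Allg\"ower. Robust MPC with recursive model update. \emph{Automatica}, 103, 2019.
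\bibitem{Mayne} D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c. Robust model predictive control of constrained linear systems with bounded disturbances. \emph{Automatica}, 41(2), 2005.
\bibitem{Rakovic} S.~V. Rakovi\'c, B.~Kouvaritakis, R.~Findeisen, and M.~Cannon. Homothetic tube model predictive control. \emph{Automatica}, 48(8), 2012.
\bibitem{Verhoek} C.~Verhoek, H.~S. Abbas, R.~T\'oth, and S.~Haesaert. Data-driven predictive control for linear parameter-varying systems. arXiv:2103.16160, 2021.
\bibitem{WA} C.~Wang and D.~Angeli. Tube-based robust data-driven predictive control for linear parameter-varying systems with noisy data. arXiv:2611.31545, 2026.
\bibitem{WALTI} C.~Wang and D.~Angeli. Tube-based robust data-driven predictive control for linear time-invariant systems. arXiv:2604.15252, 2026.
\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De Moor. A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4), 2005.
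\bibitem{Xie} Y.~Xie, J.~Berberich, F.~Br\"andle, and F.~Allg\"ower. Data-driven min-max MPC for LPV systems with unknown scheduling signal. arXiv:2411.05624, 2024.
\bibitem{Yang} Z.~Yang, N.~Bai, P.~Wang, and L.~Shi. A unified framework for robust data-driven model predictive control with terminal ingredients. arXiv:2610.04900, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:uniform}}
Let the neighborhood in Definition~\ref{def:stab} contain $r_2\mathbb B$, $r_2>0$. Let $\mathbb U$ be the compact set of $n_u\times n_x$ matrices with columns in $r_2^{-1}\mathcal U$. Run in parallel the controllers for the initial states $r_2e_1,\ldots,r_2e_{n_x}$, where $e_i$ are the unit vectors. After division by $r_2$, this is a strategy with values in $\mathbb U$ under which $X_t\to0$ for every scheduling sequence.

Call $(X,p_0,\ldots,p_{m-1})\in\mathbb R^{n_x\times n_x}\times\mathbb P^m$ a \emph{position}. Its successors under $U\in\mathbb U$ are
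\[
\bigl(A^\ast(p_0)X+B^\ast(p_0)U,\ p_1,\ldots,p_m\bigr),\qquad p_m\in\mathbb P.
\]
Let $\mathcal Q_0$ be the set of positions with $\|X\|<\frac12$. Let $\mathcal Q_{j+1}$ consist of $\mathcal Q_j$ and all positions for which some $U\in\mathbb U$ puts every successor in $\mathcal Q_j$. By continuity and compactness of $\mathbb P$, each $\mathcal Q_j$ is relatively open. Put $\mathcal Q:=\bigcup_j\mathcal Q_j$.

If all successors of a position under some $U$ lie in $\mathcal Q$, then by compactness they lie in one $\mathcal Q_j$, and the position belongs to $\mathcal Q$. Hence a position outside $\mathcal Q$ has, under every $U$, a successor outside $\mathcal Q$. Suppose that some position with $X=I$ were outside $\mathcal Q$. We could then extend its scheduling sequence step by step, against the above strategy, so that $\|X_t\|\ge\frac12$ for all $t$. This contradicts $X_t\to0$. Thus $\{I\}\times\mathbb P^m\subseteq\mathcal Q$, and compactness gives $\{I\}\times\mathbb P^m\subseteq\mathcal Q_J$ for some $J\ge1$.

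Consequently, there is a strategy with values in $\mathbb U$ that takes $X=I$ to $\|X\|<\frac12$ within $J$ steps. Call this a round. Since $\mathbb U$ is bounded, there is $c_0\ge1$ that bounds the norms of $X$ and $U$ throughout any round. When a round ends at time $t_i$, start a new one from the identity, and multiply its states and inputs on the right by $X_{t_i}$. By linearity, this gives a solution of the recursion in the lemma, and $U_t$ depends only on $p_0,\ldots,p_{t+m-1}$. At least $\lfloor t/J\rfloor$ rounds are complete at time $t$, so
\[
\|U_t\|\le c_0,\qquad\|X_t\|\le c_0\,2^{-\lfloor t/J\rfloor}.
\]
It remains to choose $T$ with $c_0\,2^{-\lfloor T/J\rfloor}\le\frac12$.

\end{document}
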